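\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\far}{\mathrm{far}}
\DeclareMathOperator{\dist}{dist}

\title[A trapping transition for Mean Shift]{A sharp trapping transition for Mean Shift with singular kernels at large bandwidth}
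\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mean shift (MS) with a smooth kernel merges all the data into one cluster when the bandwidth is large. Pal observed in experiments that positive definite kernels whose weights blow up like $|x|^{-p}$ can avoid this collapse. For $p>1$, however, such weights make every sample point an attracting fixed point. We determine the large-sample limit of the algorithm in $\R^d$ for all $1<p<d+1$ and every fixed bandwidth, infinity included. There is a sharp transition at $p(p-1)=d^2$. Below it, MS jumps over the $n$ spurious modes and recovers the population clusters. At the threshold, it follows a gradient curve and is captured at an explicit rate. Above it, the displacement tends to zero and has an explicit exponential limit law. For the Cauchy-type and stretched exponential kernels with $1<p<2$, the population clusters are therefore always recovered when $d\ge2$, and they are recovered on the line exactly when $p$ is less than the golden ratio. The main tool is a transformation of the sample that moves the points near the current iterate and leaves the whole past of the iteration unchanged.
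\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Mean shift (MS) \cite{FH,CM} repeatedly replaces a point by a weighted mean of the data, with weights that decrease with distance. Points with the same limit are put in the same cluster. The iteration ascends a kernel density estimator (KDE), and the usual explanation of its success is that the gradient lines of the KDE are close to their population counterparts.

The outcome depends on a bandwidth $h$, and with the Gaussian kernel a large $h$ leaves a single cluster. Pal \cite{Pal} proposed a remedy. If the weight has a singularity of order $|x|^{-p}$, then the first iterate tends, as $h\to\infty$, to an inverse-distance weighted mean, which is still local. His experiments suggest that convergence and meaningful clustering can then coexist at large bandwidths. His convergence theorem gives no finite bandwidth for the singular kernels of those experiments, and his analysis of clustering stops at the first iterate. In this paper we determine for which exponents the remedy works on large samples.

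\subsection{Relevance of kernels with singular weights}
The Cauchy-type profile $k(t)=1/(1+t^\alpha)$ and the stretched exponential profile $k(t)=e^{-t^\alpha}$, with $0<\alpha<1$, are completely monotone. They define radially symmetric kernels that are positive definite in every dimension, and their weights have exponent $p=2-2\alpha$.

At infinite bandwidth MS then decreases $\sum_i|y-X_i|^{2-p}$. For $p\le1$ this function is convex and cannot have two separated local minima. \emph{Clustering at infinite bandwidth thus requires $p>1$.} But for $p>1$ every sample point is a local maximum of the KDE and attracts the iteration. On the line, a gradient curve of the KDE cannot pass even one sample point. If MS works with these kernels, it cannot be for the usual reason.

\subsection{Summary of the main result}
Put
\[
p_c=p_c(d):=\frac{1+\sqrt{1+4d^2}}2,\qquad\text{so that } p_c(1)=1.618\ldots,\quad p_c(2)=2.561\ldots,\quad d<p_c<d+1 .
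\]
Theorem \ref{thm:main} identifies the limit law of the output of MS on an i.i.d.\ sample of size $n\to\infty$. For $p<p_c$ the output tends to the correct population mode. For $p=p_c$ it tends to a random point on the way to that mode. For $p>p_c$ the iteration travels only a distance of order $n^{d/(p-1)-p/d}$. The theorem concerns the exact iteration, run for infinitely many steps on one sample, with no regularization and no added noise.

\subsection{Comparison with earlier work: scope and limitations}
The theorems of \cite{Gh,YT,Pal} concern convergence on a fixed data set. Those of \cite{YT} allow every bandwidth and assume bounded weights. The consistency results of \cite{AMP,AQ} use smooth kernels, for which the KDE and its derivatives converge uniformly. Here the gradient of the KDE is unbounded near every sample point. For $h=\infty$ and $p\le1$, MS is the generalized Weiszfeld algorithm, whose theory rests on convexity; see \cite{AHT}. We know of no earlier large-sample analysis of the iteration for $p>1$.

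Two probabilistic models are related to ours. Gravitational allocation \cite{CPPR} studies capture by Poisson points under a continuous flow, with $p=d$ and no mean force. Exponential free paths are familiar from the low-density Lorentz gas \cite{Sp}, where the scatterers have finite range. We use no results from either. We do borrow the idea of treating clusters of nearby points by Kergin interpolation, which Gass and Stecconi \cite{GS} applied to Kac--Rice densities.

The dimension and the bandwidth are fixed throughout. As always at fixed bandwidth, the population clusters are those of the density smoothed by the kernel. We do not treat $p\ge d+1$, where the integral defining the population gradient is not absolutely convergent, and we give no finite-sample error bounds.

\subsection{Clustering at large bandwidths}
Corollary \ref{cor} transfers the threshold to the exclude-self algorithm used in \cite{Pal}. Theorem \ref{thm:gauss} shows that, for $1<p<p_c$, this algorithm recovers well-separated Gaussian components under a separation condition that \emph{does not deteriorate as $h\to\infty$}.

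\subsection{Organization of the paper}
Section \ref{s:alg} describes the algorithm and its population version. Section \ref{s:steps} explains the threshold and outlines the proof; it can be skipped. The main theorem is stated in Section \ref{s:main}. Section \ref{s:tools} collects auxiliary estimates, Section \ref{s:proof} contains the proof, and Section \ref{s:clust} gives the consequences for clustering.

\section{Description of the MS algorithm with singular weights}\label{s:alg}

For a profile $k$, the weight of a data point at relative position $x$ is $-k'(|x|^2/h^2)$. Constant factors do not affect a weighted mean, so we work with
\begin{equation}\label{eq:G}
G(x)=|x|^{-p}\,\psi\big((|x|/h)^\kappa\big),\qquad 1<p<d+1,\quad 0<\kappa<1,\quad h\in(0,\infty].
\end{equation}
We assume that $\psi$ is positive and nonincreasing on $[0,\infty)$, that $\psi(0)=1$ and $\psi'(0)<0$, and that $\psi$ extends to a bounded holomorphic function on $\{|t|<c\}\cup\{|\arg t|<c\}$ for some $c>0$. For $h=\infty$ the weight is $|x|^{-p}$. The Cauchy-type and stretched exponential kernels with $0<\alpha<1/2$ have $\kappa=2\alpha$, and $\psi(t)=(1+t)^{-2}$ and $\psi(t)=e^{-t}$ respectively. Cauchy's estimates give
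\begin{equation}\label{eq:cauchy}
|\partial^\beta G(x)|\le C^{|\beta|+1}\beta!\,|x|^{-p-|\beta|},
\end{equation}
and the same bound holds for $G(x)-|x|^{-p}$ with an extra factor $(|x|/h)^\kappa$.

Given $X_1,\dots,X_n\in\R^d$, define
\[
F(y)=\sum_{i=1}^n(X_i-y)G(X_i-y),\qquad W(y)=\sum_{i=1}^nG(X_i-y),\qquad T(y)=y+\frac{F(y)}{W(y)},
\]
and extend $T$ by continuity, so that $T(X_i)=X_i$. The \emph{mode estimate sequence} started at $x$ is $y_0=x$, $y_{t+1}=T(y_t)$. Let $K$ be a radial function with $\nabla K(x)=-xG(x)$, and let $U_n(y)=\sum_iK(y-X_i)$. Then $\nabla U_n=F$. For the two kernels above, $U_n$ is the KDE up to constants.

\begin{lemma}[\textbf{Convergence on a fixed sample}]\label{lem:conv}
The sequence $(y_t)$ converges, and each nonzero step strictly increases $U_n$.
\end{lemma}

\begin{proof}
The argument is standard \cite{AMA,YT}. Since $K$ is a convex function of $|x|^2$, off the sample we have
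\[
U_n(T(y))-U_n(y)\ge\tfrac12W(y)|T(y)-y|^2=\tfrac12|\nabla U_n(y)|\,|T(y)-y| .
\]
For $t\ge1$ the iterates lie in the convex hull of the sample, so they have an accumulation point $y^*$. If $y^*=X_i$, convergence follows from $|T(y)-X_i|=O(|y-X_i|^p)$. Otherwise $U_n$ is analytic near $y^*$. \L ojasiewicz's inequality gives $|\nabla U_n|\ge c|U_n(y^*)-U_n|^{1-b}$ there, for some $b\in(0,1]$. With $e_t=U_n(y^*)-U_n(y_t)\downarrow0$, we get $|y_{t+1}-y_t|\le C(e_t^b-e_{t+1}^b)$ whenever $y_t$ is near $y^*$. These bounds telescope, so the sequence eventually stays near $y^*$ and has finite length.
\end{proof}

We write $Y_n(x)=\lim_ty_t$. From now on the $X_i$ are i.i.d.\ with a bounded density $f$. We assume that $f$ is positive and locally Lipschitz on an open set $\Omega$ and vanishes outside $\Omega$. Put
\[
v(y)=\int(x-y)G(x-y)f(x)\,dx,\qquad\text{and, if }p<d,\qquad w(y)=\int G(x-y)f(x)\,dx .
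\]
The field $v$ is bounded and continuous on $\R^d$, and locally Lipschitz on $\Omega$. It is the gradient of the smoothed density $U(y)=\int_0^1v(ty)\cdot y\,dt$, which equals $K*f$ up to a constant whenever that convolution exists.

\begin{definition}[\textbf{Population modes and clusters}]
A \emph{mode} is a strict local maximum $x^*\in\Omega$ of $U$. The \emph{population trajectory} of $x$ is its orbit under $y\mapsto y+v(y)/w(y)$ if $p<d$, and under the flow $\dot y=v(y)$ if $p\ge d$. The \emph{basin} of $x^*$ is the set of points whose population trajectory stays in $\Omega$ and tends to $x^*$. When $p\ge d$ and $v(x)\neq0$, we write $\gamma_x(s)$ for the trajectory parametrized by arc length.
\end{definition}

\section{Main steps of the proof}\label{s:steps}

The following count is only a heuristic. Let $p>d$. The force $F$ has order $n$, while $W$ is dominated by the nearest neighbours and has order $n^{p/d}$. About $n^{p/d-1}$ steps are therefore needed to travel a unit distance. A single sample point outpulls all the others within distance $n^{-1/(p-1)}$, so these traps fill a fraction $n^{1-d/(p-1)}$ of space. If each iterate landed at a fresh random place, the number of captures per unit distance would have order
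\begin{equation}\label{eq:chi}
n^{\chi},\qquad \chi:=\frac pd-\frac d{p-1}.
\end{equation}
The exponent $\chi$ has the sign of $p-p_c$.

The difficulty is to justify the word \emph{fresh}. Every sample point influences every step, and a typical step multiplies a perturbation by a power of $n$. We therefore cannot expect the trajectory to be stable under the removal of one point. We proceed as follows.

\medskip\noindent\textbf{Step 1.} On a small cluster of iterates, the effect of moving a distant sample point can be reproduced \emph{exactly} by much smaller moves of nearby ones. Lemma \ref{lem:interp} is the dual form of this statement.

\medskip\noindent\textbf{Step 2.} We move the sample points near $y_t$ and cancel the effect at all of $y_0,\dots,y_{t-1}$ at once. The sensitivity of the iteration enters the Jacobian of this transformation only through a triangular matrix with unit diagonal, so the Jacobian is close to one (Proposition \ref{prop:move}). Given the past, the sample near $y_t$ is therefore almost uniform, even for very rare events.

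\medskip\noindent\textbf{Step 3.} An iterate that lands near a sample point slows down, and its next landings need not be fresh. We show that chains of such near misses are negligible (Lemmas \ref{lem:slow} and \ref{lem:episode}). An approximate martingale then gives the law of the capture point.

\section{Statement of the main theorem}\label{s:main}

Let $\omega_d$ be the volume of the unit ball. For $d<p<d+1$ and $y\in\Omega$ with $v(y)\ne0$, define the \emph{capture rate}
\begin{equation}\label{eq:q}
q(y)=\frac{\Gamma(1-d/p)^{p/d}}{\Gamma(1+p/d)}\cdot\frac{(\omega_df(y))^{1+p/d}}{|v(y)|^{1+d/(p-1)}} .
\end{equation}

\begin{theorem}\label{thm:main}
Let $d\ge1$, $1<p<d+1$ and $h\in(0,\infty]$, and let $G$ and $f$ be as in Section \ref{s:alg}. The following hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] If $p<p_c$ and $x$ lies in the basin of a mode $x^*$, then $Y_n(x)\to x^*$ in probability.
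\item[(ii)] If $p=p_c$ and $x\ne x^*$ lies in the basin of a mode $x^*$, then $Y_n(x)\to\gamma_x(S)$ in law, where
\[
\Pp(S>s)=\exp\Big(-\int_0^sq(\gamma_x(u))\,du\Big).
\]
Almost surely $S$ is smaller than the length of $\gamma_x$, so the mode is not reached.
\item[(iii)] If $p>p_c$, $x\in\Omega$ and $v(x)\ne0$, then
\[
n^{\frac pd-\frac d{p-1}}\big(Y_n(x)-x\big)\longrightarrow\frac{\mathcal E}{q(x)}\,\frac{v(x)}{|v(x)|}\quad\text{in law},
\]
where $\mathcal E$ is a standard exponential variable.
\end{enumerate}
In (ii) and (iii), $Y_n(x)$ is a sample point with probability tending to one.
\end{theorem}

\section{Regular samples and an interpolation inequality}\label{s:tools}

\subsection{Scales and notation}
In Sections \ref{s:tools} and \ref{s:proof} we multiply all lengths by $N=n^{1/d}$. The sample then has density $n^{-1}f(x/N)$ and the bandwidth is $Nh$. The symbols $X_i,y_t,G,K,F,W,T,U_n$ refer to the rescaled objects, while $f,v,w,U,q,\gamma_x,Y_n$ keep their meaning. Fix a compact set $\cK\subset\Omega$ and let $\cD=N\cK$. Put
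\[
\ell=N^{d+1-p},\qquad r_*=\ell^{-1/(p-1)},\qquad \sigma=\ell^{-1}+N^{-d/2}.
\]
These are the orders of the mean force, of the radius of a trap, and of the relative fluctuation of the force. We also need the slowly varying quantities
\[
m=\lceil(\log\log n)^2\rceil,\qquad L=e^{\sqrt{\log n}},\qquad\lambda=1/L .
\]
Let $r_\flat=L^{1/(2p)}r_*$. Let $m_0=5m$ if $p>d$, and $m_0=1$ if $p\le d$.

Positive constants $c,C$ and terms $o(1)$ depend only on the fixed data. In particular they are uniform in the time $t$ and in the trajectory. We write
\[
A\lesssim B\quad\text{if }A\le e^{m^C}B\text{ for large }n,\qquad\qquad A\approx B\quad\text{if }A\lesssim B\lesssim A,
\]
and $\tilde O(B)$ for a quantity of size $\lesssim B$. Powers of $\log n$ are $\lesssim1$, and so is a product of $Cm$ factors that are uniformly $\lesssim1$. Any quantity $\lesssim1$ is $o(L^c)$ for every $c>0$, and $L^{Cm^2}=n^{o(1)}$.

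\subsection{Regular samples}
Let $F^\far(y)$ and $W^\far(y)$ be the parts of the sums with $|X_i-y|>1$. Let $r(y)$ be the distance from $y$ to the sample.

\begin{lemma}\label{lem:reg}
For large $n$ there is an event $\cG$ of probability at least $1-n^{-3}$ on which the following hold, uniformly for $y$ within distance $L$ of $\cD$.
\begin{enumerate}
\item[(R1)] Every unit ball of $\R^d$ contains at most $(\log n)^2$ sample points.
\item[(R2)] For $(\log n)^3\le r\le L$, the ball $B(y,r)$ contains $(1+o(1))f(y/N)\omega_dr^d$ sample points.
\item[(R3)] $F^\far(y)=\ell v(y/N)+\tilde O(\sigma\ell)$.
\item[(R4)] If $p<d$, then $W^\far(y)=(1+o(1))N^{d-p}w(y/N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (R1), apply Chernoff's bound to the balls $B(X_i,2)$. For (R2), apply it to a grid of centres and radii. In (R3) the summands are bounded by $1$, and their variances add up to $\lesssim1+N^{d+2-2p}\le(\sigma\ell)^2$. The mean is $\ell v(y/N)+O(1)$ because $p<d+1$. Bernstein's inequality gives (R3) on a grid of mesh $n^{-2}$, and by (R1) the passage to all $y$ costs $\tilde O(1)$. The proof of (R4) is the same, the variance being at most the mean.
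\end{proof}

We call the samples in $\cG$ \emph{regular}.

\begin{lemma}[\textbf{One step}]\label{lem:step}
Let $p\ge d$. Let the sample be regular, let $y$ be within distance $L$ of $\cD$, and let $r=r(y)>0$. Then
\[
r\lesssim1,\qquad W(y)\approx r^{-p},\qquad |T(y)-y|\lesssim\ell r^p+r,\qquad|T(y)-y|=o(N).
\]
If moreover $v\ne0$ on $\cK$ and $r\ge r_\flat$, then
\[
F(y)=\ell\big(v(y/N)+o(1)\big),\qquad |T(y)-y|\approx\ell r^p,\qquad|T(y)-y|\ge L^cr .
\]
\end{lemma}

\begin{proof}
By (R2), $r\le(\log n)^3$. By (R1), $W^\far\lesssim1$, and so $\frac12r^{-p}\le W\lesssim r^{-p}$. By (R1) and (R3), $F=\ell v(y/N)+\tilde O(\sigma\ell+r^{1-p})$. Since $r^{1-p}/\ell=(r_*/r)^{p-1}$, this proves everything except the bound $o(N)$ when $p=d$. In that case each dyadic annulus with radii between $(\log n)^3$ and $L$ contributes at least $c$ to $W$. Hence $|T(y)-y|\le1+CN/\log L$.
\end{proof}

\subsection{The interpolation inequality}
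We use two classical facts.

\begin{proposition}[\textbf{Kergin interpolation} \cite{Ke,MM}]\label{prop:kergin}
Let $a_0,\dots,a_{M-1}$ be points of the closed unit ball $B_1$, repetitions allowed, and let $\phi$ be smooth near $B_1$. With $\Sigma_j$ the standard simplex, the polynomial
\[
y\longmapsto\sum_{j=0}^{M-1}\int_{\Sigma_j}D^j\phi(t_0a_0+\dots+t_ja_j)[y-a_0,\dots,y-a_{j-1}]\,dt_1\cdots dt_j
\]
has the same derivatives of order less than $i$ as $\phi$ at each point that is listed $i$ times.
\end{proposition}

\begin{proposition}[\textbf{Hobson's formula} \cite{Ho}]\label{prop:hobson}
If $\mathsf H$ is a homogeneous harmonic polynomial of degree $j$, then
$\mathsf H(\partial)|x|^{-s}=(-1)^js(s+2)\cdots(s+2j-2)\,\mathsf H(x)|x|^{-s-2j}$.
\end{proposition}

For a finite set $\fc\subset\R^d$, let $\cV_\fc$ be the span of the functions
\begin{equation}\label{eq:basis}
x\mapsto G(x-y),\qquad x\mapsto(x-y)_l\,G(x-y)\qquad(y\in\fc,\ 1\le l\le d).
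\end{equation}
Their singularities show that they are linearly independent. Summing them over the sample gives $W$ and $F$ on $\fc$. The next lemma is uniform in the positions of the points of $\fc$, however close together they are.

\begin{lemma}\label{lem:interp}
There is $\Theta$ with $e^m\le\Theta\lesssim1$ such that the following holds for large $n$. Let $1\le R\le L$, and let $\fc$ consist of at most $m_0$ points within distance $R$ of a point $y_\fc\in\fc$. Put
\[
\cA_\fc=\{x:2R\le|x-y_\fc|\le\Theta R\},\qquad\|u\|=\sup_{\cA_\fc}|\nabla u| .
\]
If $u\in\cV_\fc$ and $\dist(x,\fc)=\delta R>0$, then
\[
|\nabla u(x)|+R|\nabla^2u(x)|\le\Theta\|u\|\cdot\begin{cases}\delta^{-p},&\delta\ge1/2,\\ \delta^{-Cm},&\delta<1/2.\end{cases}
\]
\end{lemma}

\begin{proof}
By scaling we may take $R=1$ and $y_\fc=0$. The bandwidth becomes $h'=Nh/R\ge n^c$. If $\fc$ is a single point, the claim follows from \eqref{eq:cauchy}, because the gradients of $|x|^{-p}$ and $x_l|x|^{-p}$ are linearly independent on $\{2\le|x|\le3\}$. So assume $d<p<d+1$. Then $p\ne2$.

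\emph{Representation.} Put $\tilde K(x)=|x|^{\kappa-p}\psi'((|x|/h')^\kappa)/\psi'(0)$. Differentiation gives
\[
(p-d)G=\Delta K+\kappa\psi'(0)(h')^{-\kappa}\tilde K .
\]
Together with $xG=-\nabla K$, this shows that
\[
u(x)=\langle\nu,K(x-\cdot)\rangle+\langle\tilde\nu,\tilde K(x-\cdot)\rangle,
\]
where $\nu$ and $\tilde\nu$ are distributions of order at most $2$ supported on $\fc$, and $\langle\nu,1\rangle=0$. Let $M=3m_0$, and let $[\nu]=\max_{|\beta|<M}|\langle\nu,y^\beta\rangle|$, and likewise for $\tilde\nu$. Apply Proposition \ref{prop:kergin} with each point of $\fc$ listed at least three times. We obtain
\begin{equation}\label{eq:kerg}
|\langle\nu,\phi\rangle|\lesssim[\nu]\max_{1\le|\beta|<M}\sup_{B_1}|\partial^\beta\phi|,\qquad
|\langle\tilde\nu,\phi\rangle|\lesssim[\tilde\nu]\max_{0\le|\beta|<M}\sup_{B_1}|\partial^\beta\phi| .
\end{equation}

\emph{Upper bound.} The analogue of \eqref{eq:cauchy} holds for $\tilde K$. For $|x|\ge2$, \eqref{eq:kerg} and $\kappa<1$ therefore give
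\[
|\nabla u(x)|+|\nabla^2u(x)|\lesssim([\nu]+[\tilde\nu])\,|x|^{-p}.
\]
For $|x|<2$, first multiply the test function by a cutoff that vanishes on $B(x,\delta/4)$ and equals $1$ outside $B(x,\delta/2)$. Its derivatives of order $j\le M$ can be taken $\lesssim\delta^{-j}$. This gives the same bound with $\delta^{-Cm}$ in place of $|x|^{-p}$. It remains to prove that $[\nu]+[\tilde\nu]\lesssim\|u\|$ for a suitable $\Theta$.

\emph{Lower bound.} Let $s\in\{p-2,\,p-\kappa\}$. Write a homogeneous polynomial $P$ of degree $j$ as $\sum_i|x|^{2i}\mathsf H_{j-2i}$, with each $\mathsf H_{j-2i}$ harmonic and homogeneous. By Proposition \ref{prop:hobson} and $\Delta|x|^{-s}=s(s+2-d)|x|^{-s-2}$, on the unit sphere we have
\[
P(\partial)|x|^{-s}=(-1)^j\sum_i\ \prod_{l=0}^{j-i-1}(s+2l)\prod_{l=0}^{i-1}(s+2l+2-d)\ \mathsf H_{j-2i}.
\]
No factor vanishes, and only boundedly many have modulus less than $1$. The $\mathsf H_{j-2i}$ are orthogonal on the sphere, so the $L^2$ norm of this function is at least $c$ times that of $P$. For $j<M$, its supremum on the sphere is thus $\gtrsim$ the largest coefficient of $P$.

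Let $r_0=e^{m^{C_0}}$, with $C_0$ to be chosen, and let $x=r\mathbf e$ with $|\mathbf e|=1$ and $r_0\le r\le4^Mr_0$. In $x\cdot\nabla u(x)$, replace $K$ by $|x|^{2-p}/(p-2)$ and $\tilde K$ by $|x|^{\kappa-p}$. By \eqref{eq:cauchy} and \eqref{eq:kerg}, the error is at most $n^{-c}([\nu]+[\tilde\nu])$. Next expand the test functions at $y=0$ up to degree $M-1$. This gives
\begin{equation}\label{eq:exp}
x\cdot\nabla u(x)=\sum_{j=1}^{M-1}c_j(\mathbf e)\,r^{2-p-j}+\sum_{j=0}^{M-1}\tilde c_j(\mathbf e)\,r^{\kappa-p-j}+\text{error}.
\end{equation}
Here $c_j$ is $(2-p-j)/(p-2)$ times the restriction of $P_j(\partial)|x|^{2-p}$ to the sphere, where $P_j(x)=\langle\nu,(-y\cdot x)^j\rangle/j!$. The formula for $\tilde c_j$ is similar. None of the exponents in \eqref{eq:exp} is zero, so the previous paragraph gives
\[
[\nu]\lesssim\max_j\sup|c_j|,\qquad[\tilde\nu]\lesssim\max_j\sup|\tilde c_j| .
\]

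Let $b$ be the largest modulus of a single term of the two sums at $r=r_0$, maximized over $\mathbf e$. By \eqref{eq:kerg}, the Taylor remainder is
\[
\lesssim[\nu]r_0^{2-p-M}+[\tilde\nu]r_0^{\kappa-p-M}\lesssim b/r_0 .
\]
The exponents in \eqref{eq:exp} are $O(M)$ and differ from each other by at least $\min(\kappa,1-\kappa)$. Evaluation at $r=2^ir_0$, $0\le i\le2M-2$, is therefore given by a Vandermonde matrix whose inverse has norm at most $e^{CM^2}$. So the two sums together have modulus $\gtrsim b$ at one of these radii, for some $\mathbf e$. The implicit constants in these two estimates do not depend on $C_0$. Fix $C_0$ so large that the Taylor remainder is negligible. Then $[\nu]+[\tilde\nu]\lesssim b$, so the replacement error is negligible too. Hence $\|u\|\gtrsim b\gtrsim[\nu]+[\tilde\nu]$ as soon as $\Theta\ge4^Mr_0$. Enlarging $\Theta$ only increases $\|u\|$, which completes the proof.
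\end{proof}

\section{Details of the proof of the main theorem}\label{s:proof}

\subsection{Moving sample points without changing the past}
Call $\by=(y_0,\dots,y_t)$ the \emph{history}, and let $\cF_t$ be the $\sigma$-field it generates. The points $y_0,\dots,y_{t-1}$ are its \emph{nodes}. The history is \emph{sparse} if its points are distinct, lie in $\cD$, and satisfy
\[
|y_s-y_{s'}|\ge L|s-s'|/m^2\qquad\text{whenever }|s-s'|\ge m_0 .
\]
In that case no node is a sample point, since sample points are fixed by $T$. A set of diameter less than $L/m^2$ contains at most $m_0$ nodes. Moreover,
\begin{equation}\label{eq:sum}
\sum_{s:\,|x-y_s|\ge\delta}|x-y_s|^{-p}\lesssim\delta^{-p}\qquad(x\in\R^d,\ 1\le\delta\le L).
\end{equation}
Indeed, if $y_{s_0}$ is closest to $x$, then $|x-y_s|\ge|y_s-y_{s_0}|/2$, and $\sum_jj^{-p}<\infty$. We call $y_t$ \emph{fresh} if it is at distance at least $L/m$ from every node. Put $a=L^{1/(d+2)}$.

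\begin{proposition}\label{prop:move}
Fix $t$, a set of indices $J$, and shifts $z=(z_j)_{j\in J}$ in $\R^d$. Write $|z|_1=\sum_j|z_j|$. Fix one of the following two conditions.
\begin{enumerate}
\item[(a)] $|z|_1\le L$, the point $y_t$ is fresh, and $X_j,\,X_j+z_j\in B(y_t,a)$ for $j\in J$.
\item[(b)] $|z|_1\le L^{-m^2}$, and each $X_j$, $j\in J$, lies in $B(y_t,1)$ at distance at least $\lambda^2$ from the nodes.
\end{enumerate}
Let $E$ be the event that this condition holds, the sample is regular and the history is sparse. Let $\xi$ be the set of sample points with index outside $J$ that lie in $B(y_t,a)$ in case (a), or in $B(y_t,1)$ in case (b). Then, for every measurable $H\ge0$,
\[
\E\big[\one_E\,H(\by,X_J+z,\xi)\big]\le(1+o(1))\,\E\big[H(\by,X_J,\xi)\big],
\]
uniformly in $t$, $J$, $z$ and $H$.
\end{proposition}

\begin{proof}
\emph{Clusters.} Join two nodes if their distance is at most $\sqrt L$, and call the connected components \emph{groups}. A group has at most $m_0$ nodes, since $m_0\sqrt L<L/m^2$. Let $\Lambda=\Theta^5$. For each group take the least $R\in\{\Lambda,\Lambda^2,\dots,\Lambda^{m_0^2+1}\}$ such that no distance within the group lies in $(R,\Lambda R]$. Then $R\lesssim1$. The group splits into \emph{clusters} $\fc$ of diameter at most $R$, at mutual distances greater than $\Lambda R$. Let $y_\fc$ be the first node of $\fc$. The annuli $\cA_\fc$ of Lemma \ref{lem:interp} are pairwise disjoint.

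\emph{Compensating coordinates.} We select the points that will cancel the shift by a rule that is unaffected when they move. For $i\notin J$ let $\tilde X_i=X_i+Z_i$, where the $Z_i$ are independent standard Gaussian vectors, independent of the sample. At the cost of a factor $1+o(1)$ we may restrict to the event $\max_i|Z_i|\le\log n$.

A pair $(i,l)$, with $i\notin J$ and $1\le l\le d$, is a \emph{candidate} for $\fc$ if $\tilde X_i\in\cA_\fc$ and $|\tilde X_i-y_t|\ge3\log n$. It defines the functional $u\mapsto\partial_lu(\tilde X_i)$ on $\cV_\fc$. By (R2), every point of $\cA_\fc$ is within $C(\log n)^3$ of such an $\tilde X_i$. Lemma \ref{lem:interp} bounds $\nabla^2u$ near $\cA_\fc$ by $C\Theta\|u\|/R$, and $R\ge\Theta^5$. Hence
\[
\|u\|\le2d\max_{\text{candidates}}|\partial_lu(\tilde X_i)|\qquad(u\in\cV_\fc).
\]
In particular the candidates span the dual of $\cV_\fc$. Choose a set $I_\fc$ of $\dim\cV_\fc$ candidates whose determinant has the largest modulus, breaking ties lexicographically. Let $(u_\beta)_{\beta\in I_\fc}$ be the dual basis of $\cV_\fc$. By Cramer's rule every candidate has modulus at most $1$ on $u_\beta$, so $\|u_\beta\|\le2d$. Put $I=\bigcup_\fc I_\fc$. The set $I$ and the functions $u_\beta$ depend only on $\by$ and $\tilde X$.

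\emph{Compensation.} A vector $\zeta\in\R^I$ prescribes a displacement $\zeta_i$ of each $X_i$, $i\notin J$, supported on the coordinates in $I$. For $|\zeta|_1\le2$ define
\[
\Psi_\beta(\zeta)=\sum_{i\notin J}\big(u_\beta(X_i+\zeta_i)-u_\beta(X_i)\big)\quad(\beta\in I),\qquad A(\zeta)=D\Psi(\zeta).
\]
Consider the $\ell^1$ norm of a column of $A(\zeta)-\mathrm{Id}$ with index in $I_\fc$. By Lemma \ref{lem:interp}, the rows in $I_\fc$ contribute at most $Cm\Theta(\log n)/R$. The other clusters of the same group contribute at most $Cm\Theta\Lambda^{-p}$. The other groups contribute $\tilde O(L^{-p/2})$, by \eqref{eq:sum}. The bounds on second derivatives can be summed in the same way. Thus
\begin{equation}\label{eq:A}
\|A(\zeta)-\mathrm{Id}\|_{\ell^1\to\ell^1}\le\tfrac12,\qquad\sum_{\beta,\beta'}|A_{\beta\beta'}(\zeta)-A_{\beta\beta'}(0)|\lesssim|\zeta|_1 .
\end{equation}

Let $b_\beta=\sum_{j\in J}(u_\beta(X_j+z_j)-u_\beta(X_j))$. By Lemma \ref{lem:interp} and \eqref{eq:sum}, $|b|_1\lesssim L^{1-p}$ in case (a), and $|b|_1\lesssim L^{Cm-m^2}$ in case (b). In both cases $|b|_1\le L^{-c}$. By \eqref{eq:A} and the contraction principle, $\Psi$ is injective on $\{|\zeta|_1\le2\}$, and $\Psi(\zeta)=-b$ has a solution with $|\zeta|_1\le2L^{-c}$.

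Let $\Phi(X)$ be the sample obtained by applying both shifts, $z$ and $\zeta$. The sum of each $u_\beta$ over the sample is unchanged. Hence $W$ and $F$ are unchanged at every node, and by induction on time \emph{$\Phi(X)$ has the same history as $X$}. The compensating points stay outside the ball that defines $\xi$, so $\xi$ is unchanged as well.

\emph{Change of variables.} Fix $\tilde X$. Two samples with the same image under $\Phi$ have the same history, and hence the same $I$. They differ only in the coordinates $I$, by at most $4L^{-c}$ in $\ell^1$, and they have the same sums of the $u_\beta$. Since $\Psi$ is injective, they coincide. So $\Phi$ is injective.

Let $\cO(X)=(W(y_s),F(y_s))_{s<t}$, where the $y_s$ vary with $X$. Let $\cO_\by(X)$ be the same vector with the nodes held fixed. The point $y_s$ is a smooth function of the blocks of $\cO$ with index less than $s$. By the chain rule, $D\cO$ is therefore $D\cO_\by$ multiplied on the left by a block triangular matrix with identity diagonal blocks. Also, $\cO_\by$ is an invertible linear image of $(\sum_iu_\beta(X_i))_{\beta\in I}$, and the linear map is the same for $X$ and $\Phi(X)$.

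It follows that $\cO$, together with the coordinates outside $I$, is a smooth chart near $X$ and near $\Phi(X)$. Its Jacobians at these two points are the same multiple of $\det A(0)$ and $\det A(\zeta)$. Consider the set on which $I$ takes a given value. By the uniqueness of $\zeta$, on this set $\Phi$ agrees locally with translation by $z$ in these charts. Its Jacobian is therefore
\[
\frac{\det A(0)}{\det A(\zeta)}=1+o(1).
\]
Here we used \eqref{eq:A} and the inequality $|\det(\mathrm{Id}+B)-1|\le\exp(\sum|B_{\beta\beta'}|)-1$.

Finally, $\Phi$ changes the joint density of $(X,\tilde X)$ by a factor $\exp O(|z|_1/N+|\zeta|_1\log n)=1+o(1)$. The change of variables formula, applied on a countable measurable partition of the domain, gives the result.
\end{proof}

\begin{lemma}[\textbf{The sample near the current iterate}]\label{lem:local}
The following hold on the event that the history is sparse. The functions $H\ge0$ may also depend on the history.
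\begin{enumerate}
\item[(a)] Let $y_t$ be fresh, and let $H$ be a function of the set of sample points in $B=B(y_t,a)$. Let $\bar H_k$ be its mean for $k$ independent uniform points of $B$. Then
\[
\E[\one_\cG H\mid\cF_t]\le(1+o(1))\max_k\bar H_k,\qquad\E[H\mid\cF_t]\ge(1-o(1))\,\Pp(\cG\mid\cF_t)\min_k\bar H_k,
\]
where $k$ runs over the values $(1+o(1))f(y_t/N)|B|$ allowed by (R2).
\item[(b)] Let $j\le3$. Suppose that $H(x_1,\dots,x_j;\xi)$ vanishes unless each $x_i$ lies in $B(y_t,1/2)$ at distance at least $\lambda^2$ from the nodes. Then
\[
\E\Big[\one_\cG\sum H(X_{i_1},\dots,X_{i_j};\xi)\Bigm|\cF_t\Big]\le\Xi\,\sup_\xi\int H(x;\xi)\,dx .
\]
The sum is over distinct indices, and $\xi$ is the set of the other sample points in $B(y_t,1)$. One can take $\Xi=n^{o(1)}$ in general, and $\Xi=C$ if $y_t$ is fresh.
\end{enumerate}
\end{lemma}

\begin{proof}
The test function in Proposition \ref{prop:move} may be multiplied by the indicator of any event in $\cF_t$, so the proposition holds conditionally on $\cF_t$.

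For (a), let $|J|=k$. Shifts within $B$ satisfy $|z|_1\le2ak\le L$. Use the test function
\[
\one\{\xi=\emptyset,\ x\in B^J,\ x-z\in B^J\}\,H(x-z).
\]
Integrate over $z$, divide by $|B|^k$, and sum over all $J$ of allowed size. The events that $J$ is the index set of the points in $B$ are disjoint, so this gives the upper bound. With $H(x)$ in place of $H(x-z)$, the same computation gives the lower bound.

If $y_t$ is fresh, (b) follows from (a), because $k/|B|\le C$. In general, use case (b) of the proposition with the test function $\one\{\#\xi\le(\log n)^2\}H(x-z;\xi)$, and average over $|z|_1\le L^{-m^2}$. Each term of the sum is then bounded by $L^{Cm^2}\sup_\xi\int H$ times the conditional probability that its $j$ points lie in $B(y_t,1)$ and $\#\xi\le(\log n)^2$. At most $((\log n)^2+3)^3$ of these events can occur together.
\end{proof}

By summing over $t$, the lemma also holds at stopping times.

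\subsection{Captures and near misses}
In this subsection and the next, $p\ge d$ and $v\ne0$ on $\cK$. A step is \emph{tiny}, \emph{medium} or \emph{long} if its length lies in $[0,\lambda)$, $[\lambda,L)$ or $[L,\infty)$. A step from $y$ is \emph{forward} if its angle with $v(y/N)$ is at most $\varepsilon_n$ and its length is at most $\min(\varepsilon_nN,\Theta_0\ell)$. By Lemma \ref{lem:step} we can fix $\varepsilon_n\to0$ and $\Theta_0\lesssim1$ so that the following hold on a regular sample. Every step from a point with $r(y)\ge r_\flat$ is forward, and all other steps have length at most $\lambda^2$. Moreover, for $b\in\{\lambda,L\}$,
\begin{equation}\label{eq:short}
|T(y)-y|<b\quad\Longrightarrow\quad r(y)\le\Theta_0(b/\ell)^{1/p}.
\end{equation}

A history in $\cD$ is \emph{admissible} if each step is forward or has length at most $\lambda^2$, and any $m_0$ consecutive steps include a long one. The function $NU(\cdot/N)$ is $C$-Lipschitz, and a forward step increases it by at least $c$ times the length of the step. Consider a stretch of an admissible history that contains $j$ long steps and at least one step that is not tiny. It has at most $m_0(j+1)$ steps that are not forward. Hence its end points are at distance at least
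\begin{equation}\label{eq:sep}
c\max(\lambda,jL).
\end{equation}
The same bound holds if further forward steps are appended. So an admissible history whose last step is not tiny is sparse; its points are distinct by Lemma \ref{lem:conv}. If $t=0$ or the last step is long, then $y_t$ is fresh.

Now let $d<p<d+1$. We need to follow about $1/\theta$ steps, where
\[
\theta=\max(\ell/N,\ r_*^d),\qquad\text{and we note that}\qquad\frac{r_*^d}{\ell/N}=n^\chi .
\]
Put $\epsilon_*=\sigma+r_*$. We claim that
\begin{equation}\label{eq:num}
\ell^{-3d/p}+(\ell^{-1/p}\epsilon_*)^d\le C\theta .
\end{equation}
Let $\varphi$ be the golden ratio. If $p\ge\varphi$, then $p\ge1+d/2$, so $\sigma\le2/\ell$. Also $1/(p-1)\le\min(1+1/p,\,3/p)$, so both terms are $O(r_*^d)$. If $p<\varphi$, then $d=1$ and $\ell/N=\ell^{-(p-1)/(2-p)}$. In this case \eqref{eq:num} follows from
\[
\frac{p-1}{2-p}<\varphi<1+\frac1p<\frac3p,\qquad N^{-1/2}\le\max(1/\ell,\ \ell/N).
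\]

We say that the iteration is \emph{slow} at time $t$ if the next $m$ steps are tiny. It is \emph{captured} at time $t$ if, in addition, it converges to a sample point within distance $r_\flat$ of $y_t$.

\begin{lemma}\label{lem:slow}
Let $d<p<d+1$. Suppose that the history is admissible and that its last step, if there is one, is not tiny.
\begin{enumerate}
\item[(a)] $\Pp(\cG\cap\{\text{slow at }t\}\mid\cF_t)\le n^{o(1)}\theta$.
\item[(b)] If $y_t$ is fresh and $\Pp(\cG^c\mid\cF_t)\le n^{-2}$, then being slow and being captured at time $t$ both have conditional probability
\[
\omega_d\,f(y_t/N)\,|v(y_t/N)|^{-d/(p-1)}\,r_*^d+o(\theta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Work on $\cG$, and renumber time so that $t=0$. Put $r_s=r(y_s)$, $\Delta_s=|y_{s+1}-y_s|$ and $V=\ell v(y_0/N)$. Let $\eta$ be the set of sample points in $B(y_0,1)$. For $|y-y_0|\le m\lambda$, (R1) and (R3) give
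\begin{equation}\label{eq:loc}
F(y)=V+\sum_{x\in\eta}(x-y)G(x-y)+\tilde O(\sigma\ell),\qquad W(y)=\sum_{x\in\eta}G(x-y)+\tilde O(1).
\end{equation}
If the iteration is slow, then $r_s\le\rho:=\Theta_0(\lambda/\ell)^{1/p}$ for $0\le s<m$, by \eqref{eq:short}. Each sample point singled out below by a close approach is within $\rho$ of $y_0$, or of a point reached from $y_0$ by forward steps. By \eqref{eq:sep} it is at distance at least $\lambda^2$ from the nodes, so Lemma \ref{lem:local}(b) applies to it.

\medskip\noindent\textbf{Case 1: $r_0<r_\flat$.} This has probability at most $C\Xi r_\flat^d\le n^{o(1)}\theta$, which is enough for (a). For (b), the probability that $B(y_0,3m\lambda)$ also contains a second sample point is at most $Cr_\flat^d(m\lambda)^d=o(\theta)$. So suppose that it contains exactly one, say $X$. We have
\[
T(y)-X=\frac1{W(y)}\sum_{X_i\ne X}(X_i-X)G(X_i-y).
\]
For $|y-X|\le\rho$, the sum is $V+O(n^{-c}\ell)$ and $W(y)=(1+O(n^{-c}))|y-X|^{-p}$, by \eqref{eq:loc}. With $r_V=|V|^{-1/(p-1)}$, this gives
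\[
\frac{|T(y)-X|}{r_V}=(1+O(n^{-c}))\Big(\frac{|y-X|}{r_V}\Big)^p .
\]
If $r_0\le(1-1/\log n)r_V$, the iteration is captured. Suppose that $r_0\ge(1+1/\log n)r_V$ and that it is slow. Then $X$ remains the nearest sample point for $m$ steps, and $\log(r_s/r_V)$ grows by a factor at least $(1+p)/2$ at each step. So $r_s>\rho$ after $O(\log\log n)=o(m)$ steps, a contradiction. The remaining values of $r_0$ have probability $O(r_*^d/\log n)$. By Lemma \ref{lem:local}(a), Case 1 thus contributes $\omega_df(y_0/N)r_V^d+o(\theta)$ to both probabilities in (b). Here we used $n^{-2}=o(\theta)$.

\medskip\noindent\textbf{Case 2: $r_0\ge r_\flat$ and the iteration is slow.} It suffices to show that this has probability at most $\Xi\cdot o(\theta)$.

Call $s\ge1$ a \emph{hit} if $r_s\le\Delta_{s-1}/8$, and count $s_1=0$ as the first hit. If $r_{s-1}\ge r_\flat$ and $s$ is not a hit, then $r_s\gtrsim\ell r_{s-1}^p$, and hence $r_s/r_*\ge(r_{s-1}/r_*)^{(1+p)/2}$. So a hit with $r_s\ge r_\flat$ is followed by another within $O(\log\log n)$ steps. Let $s_2$ be the second hit, and put $r_\sharp=L^{1/(2p)}\epsilon_*\ge r_\flat$. If $r_{s_2}<r_\sharp$ we stop there. Otherwise we go on to the third hit $s_3$. Before the last hit considered, $r_k\ge r_\flat$ and all steps are forward. Let $x_i$ be the sample point nearest to $y_{s_i}$.

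We now show that $x_2$ and $x_3$ must lie near positions predicted by the other points. Fix $s\in\{s_2,s_3\}$, and let $\eta'$ be $\eta$ without those $x_i$ for which $s_i\ge s$. Define $\hat y_0=y_0$ and $\hat y_{k+1}=\hat T(\hat y_k)$, where
\[
\hat T(y)=y+\frac{V+\sum_{x\in\eta'}(x-y)G(x-y)}{\sum_{x\in\eta'}G(x-y)} .
\]
For $k<s$ put $D_k=\Delta_k+\dots+\Delta_{s-1}\le1$. The steps are almost parallel to $V$, so the deleted points are at distance at least $D_k/2$ from $y_k$. This exceeds $r_k$. Thus the point nearest to $y_k$ is not deleted, and in particular the $x_i$ are distinct. Put
\[
\epsilon_k=\sigma+D_k^{1-p}/\ell .
\]
Then $\epsilon_k$ increases with $k$, and $\epsilon_k\le L^{-c}$. Since $r_*\le\Delta_k\le1$, we also have
\[
\Delta_k\epsilon_k\le\sigma+\Delta_k^{2-p}/\ell\le\sigma+\max(1/\ell,r_*)\le2\epsilon_* .
\]

Compare $T$ and $\hat T$ at $y_k$, using \eqref{eq:loc}. The relative change of the numerator is $\lesssim\epsilon_k$. That of the denominator is $\lesssim r_k^pD_k^{-p}\lesssim\epsilon_k$, because $r_k^p\approx\Delta_k/\ell$. On $B(y_k,r_k/2)$ the derivative of $\hat T$ is $\lesssim1+\ell r_k^{p-1}\approx\Delta_k/r_k$. Hence $\delta_k=|\hat y_k-y_k|$ satisfies
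\begin{equation}\label{eq:rec}
\frac{\delta_{k+1}}{\Delta_k}\lesssim\frac{\delta_k}{r_k}+\epsilon_k\qquad\text{as long as }\delta_k\le r_k/2 .
\end{equation}
If $k+1$ is not a hit, then $\delta_{k+1}/r_{k+1}\le8\delta_{k+1}/\Delta_k$. There are fewer than $m$ steps, so induction gives $\delta_k/r_k\lesssim\epsilon_k$ for $k<s_2$, and then
\begin{equation}\label{eq:d2}
\delta_{s_2}\lesssim\Delta_{s_2-1}\epsilon_{s_2-1}\lesssim\epsilon_* .
\end{equation}
If $s=s_3$, then $\delta_{s_2}/r_{s_2}\lesssim L^{-1/(2p)}$, so \eqref{eq:rec} continues to apply. It gives $\delta_k/r_k\lesssim\delta_{s_2}/r_{s_2}+\epsilon_k$ for $s_2\le k<s_3$. Since $\delta_{s_2}\lesssim\epsilon_{s_2-1}\le\epsilon_{s_3-1}$, we get
\begin{equation}\label{eq:d3}
\delta_{s_3}\lesssim\Delta_{s_3-1}\epsilon_{s_3-1}/r_{s_2}\lesssim\epsilon_*/r_{s_2}.
\end{equation}

Fix the hit times, which can be done in at most $m^2$ ways, and fix the set $\xi$ of points of $\eta$ other than the $x_i$. The point $x_1$ lies in $B(y_0,\rho)$. If $r_{s_2}<r_\sharp$, then by \eqref{eq:d2} the point $x_2$ lies within $2r_\sharp$ of a point determined by $\xi$ and $x_1$. These pairs $(x_1,x_2)$ have volume at most $C(\rho r_\sharp)^d$.

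Otherwise $u\le r_{s_2}<2u$ for one of $O(\log n)$ dyadic values $u\in[r_\sharp,\rho]$. Then $x_2$ lies within $3u$ of a point determined by $\xi$ and $x_1$. By \eqref{eq:d3}, $x_3$ lies within $\rho+\tilde O(\epsilon_*/u)$ of a point determined by $\xi$, $x_1$ and $x_2$. These triples have volume $\lesssim\rho^{3d}+(\rho\epsilon_*)^d$.

By Lemma \ref{lem:local}(b) and \eqref{eq:num}, the probability of Case 2 is
\[
\lesssim\Xi\big(\rho^{3d}+(\rho r_\sharp)^d\big)\lesssim\Xi\,L^{-d/(2p)}\theta .\qedhere
\]
\end{proof}

\subsection{From one long step to the next}
An \emph{episode} starts at time $0$ or just after a long step, and ends with the next long step. It is \emph{normal} if it is finite, each of its steps is forward or has length at most $\lambda^2$, it has at most three medium steps, and it has no $m$ consecutive tiny steps. A succession of normal episodes in $\cD$ is admissible. Let $\Delta$ be the total length of the episode if it is normal, and $0$ otherwise. Then $\Delta\lesssim\ell$. Put
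\[
\mu(y)=|v(y)|\,\Gamma(1+p/d)\,\big(\omega_df(y)\Gamma(1-d/p)\big)^{-p/d},\qquad\text{so that}\qquad q\mu=\omega_df|v|^{-d/(p-1)} .
\]

\begin{lemma}\label{lem:episode}
Let $d<p<d+1$. Suppose that an episode starts at time $\tau$, that the history is admissible, and that $\Pp(\cG^c\mid\cF_\tau)\le n^{-2}$. Suppose also that $y_\tau/N$ lies in a fixed compact subset of the interior of $\cK$. With $q$ and $\mu$ evaluated at $y_\tau/N$,
\begin{gather*}
\Pp(\text{not normal}\mid\cF_\tau)=r_*^dq\mu+o(\theta),\qquad\Pp(\text{captured at }\tau\mid\cF_\tau)=r_*^dq\mu+o(\theta),\\
\E[\Delta\mid\cF_\tau]=\ell(\mu+o(1)).
\end{gather*}
\end{lemma}

\begin{proof}
On $\cG$, an episode can fail to be normal in only three ways: it is slow at $\tau$, it is slow just after one of its first three medium steps, or it has four medium steps. Lemma \ref{lem:slow}(b) deals with the first.

Consider the time $\tau$ and the times just after the first three medium steps, as long as no slow run has occurred. On $\cG$ the history is admissible at each of these times. By \eqref{eq:short}, \eqref{eq:sep} and Lemma \ref{lem:local}(b), the next step then fails to be long with conditional probability at most $n^{o(1)}\ell^{-d/p}$. Successive conditioning, with errors $O(n^{-2})$ from $\cG^c$, bounds the probability of four medium steps by $n^{o(1)}\ell^{-4d/p}+O(n^{-2})$. This is $o(\theta)$ by \eqref{eq:num}. In the same way, Lemma \ref{lem:slow}(a) bounds the probability of the second kind of failure by $n^{o(1)}\ell^{-d/p}\theta+O(n^{-2})=o(\theta)$.

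It remains to compute the mean. The event $r(y_\tau)<\lambda$ has probability $O(\lambda^d)$ and contributes $o(\ell)$. Outside it, on $\cG$, the episode is a single long step of length $(1+o(1))\ell|v|/W(y_\tau)$. Let $W_B$ be the contribution of $B=B(y_\tau,a)$ to $W(y_\tau)$. On $\cG$ we have $W-W_B\lesssim a^{d-p}$ and $1/W_B\le e^m$. Hence $1/W=H+o(1)$ with $H=\min(1/W_B,e^m)$, and we apply Lemma \ref{lem:local}(a) to $H$.

Take $k$ uniform points of $B$ with $k/|B|\to f_0>0$. Then $W_B$ converges in law to $W_\infty=\sum|x|^{-p}$, summed over a Poisson process of intensity $f_0$. The variables $1/W_B$ are uniformly integrable, being at most twice the $p$th power of the distance to the nearest point. Finally,
\[
\E\frac1{W_\infty}=\int_0^\infty\E e^{-sW_\infty}\,ds=\int_0^\infty e^{-\omega_df_0\Gamma(1-d/p)s^{d/p}}\,ds=\frac{\Gamma(1+p/d)}{(\omega_df_0\Gamma(1-d/p))^{p/d}} .\qedhere
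\]
\end{proof}

\subsection{The iteration stays near a mode}

\begin{lemma}\label{lem:stay}
Let $1<p<d+1$, and let $x^*$ be a mode in the interior of $\cK$. For every $\varepsilon>0$ there is $\delta>0$ such that, for large $n$ and every regular sample, a mode estimate sequence that enters $B(Nx^*,\delta N)$ stays in $B(Nx^*,\varepsilon N)$ from then on.
\end{lemma}

\begin{proof}
We may assume that the closed ball of radius $\varepsilon$ about $x^*$ lies in $\cK$, and that $U$ attains its maximum on this ball only at $x^*$. There is $\varepsilon'<\varepsilon/4$ such that all steps from $B(Nx^*,\varepsilon'N)$ have length at most $\varepsilon N/4$. For $p\ge d$ this follows from Lemma \ref{lem:step}. For $p<d$ it follows from $v(x^*)=0$, (R3) and (R4), since a step has length at most $1+|F^\far|/W^\far$. Choose $\delta<\varepsilon'$ so that the infimum of $U$ on $B(x^*,\delta)$ exceeds its maximum on the shell $\mathcal S=\{\varepsilon'\le|y-x^*|\le\varepsilon\}$.

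Define $U_n^\far$ like $U_n$, with $K$ replaced inside the unit ball by its value on the unit sphere. Its gradient is $F^\far$. By (R3), on $B(Nx^*,\varepsilon N)$ we have
\[
U_n^\far(y)=\text{const}+N\ell\,\big(U(y/N)+o(1)\big),
\]
and by (R1), $0\le U_n(y)-U_n^\far(y)\lesssim r(y)^{1-p}$. Now $U_n$ increases along the iteration. So after a visit to $B(Nx^*,\delta N)$, every iterate in $N\mathcal S$ has $r^{1-p}\gtrsim N\ell$, and in particular $r\le r_*$. The step from such a point has length $\lesssim\ell r^p+r\lesssim r_*$.

To leave $B(Nx^*,\varepsilon N)$, the sequence would have to go from radius $\varepsilon N/2$ to radius $\varepsilon N$ by such steps. The nearest sample points would then form a chain of diameter greater than $2$ with links $\lesssim r_*$. This contradicts (R1).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
By Lemmas \ref{lem:conv} and \ref{lem:stay}, part (i) follows once we show that $y_t/N$ enters any given ball $B(x^*,\delta)$ with probability tending to one. We may assume that $x$ is outside this ball.

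\medskip\noindent\textbf{The case $p<d$.} Let $x_0=x,x_1,\dots,x_t$ be the population trajectory up to its first entry into the ball. These points are distinct, since the trajectory converges to $x^*$. Let $\cK$ be a compact neighbourhood of them. Suppose that $y_i/N\to x_i$ in probability for all $i\le s$, where $s<t$. With probability tending to one, the history up to time $s$ is then sparse and $y_s$ is fresh. By Lemma \ref{lem:local}, $\Pp(r(y_s)<\lambda)\to0$. When $r(y_s)\ge\lambda$, the points within distance $1$ contribute $\tilde O(L^p)$ to $F$ and $W$. So (R3) and (R4) give $y_{s+1}/N\to x_s+v(x_s)/w(x_s)=x_{s+1}$. Induction completes this case.

\medskip\noindent\textbf{The case $p=d$.} Choose $s_0$ with $\gamma_x(s_0)\in B(x^*,\delta)$. Let $\cK$ be a compact neighbourhood of $\gamma_x([0,s_0])$ on which $v\ne0$. Follow the iteration for at most $L$ steps. Stop earlier if the total length reaches $s_0N$, or if a step is not both forward and long.

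Until then, $y_t/N$ is an Euler polygon for the Lipschitz field $v/|v|$, with step sizes and direction errors $o(1)$. By Gronwall's inequality it stays within $o(1)$ of $\gamma_x$. The history is admissible and $y_t$ is fresh, so $\Pp(\cG\cap\{r(y_t)<u\}\mid\cF_t)\le Cu^d$ for $u\le1/2$. Take $u=\lambda^2$. With probability $1-o(1)$, all the steps followed are forward and long. Now take $u=1/\log n$. With probability $1-o(1)$, all but at most $L/2$ of them have length $\gtrsim N$. Hence the total length reaches $s_0N$ before time $L$, and the iterate is then $N(\gamma_x(s_0)+o(1))$.

\medskip\noindent\textbf{The case $d<p<d+1$.} We measure length in units of
\[
\mathcal L=\ell/\theta=N\min(1,n^{-\chi}).
\]
If $\chi\le0$, fix $s_0$ smaller than the length of $\gamma_x$, and take $\cK$ as in the previous case. If $\chi>0$, fix any $s_0>0$, and let $\cK$ be a closed ball about $x$ on which $v\ne0$. Define
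\[
\bar q(s)=\begin{cases}0,&\chi<0,\\ q(\gamma_x(s)),&\chi=0,\\ q(x),&\chi>0,\end{cases}\qquad\qquad Q(s)=\int_0^s\bar q(u)\,du .
\]

Let $\tau_k$ be the time at which the $k$th episode ends, with $\tau_0=0$. Let $\mathcal LS_k$ be the sum of the first $k$ values of $\Delta$. Let $k_*$ be the first $k$ at which one of the following occurs: $S_k\ge s_0$; the $k$th episode is not normal; or it is normal (or $k=0$) and $\Pp(\cG^c\mid\cF_{\tau_k})>n^{-2}$. By Doob's maximal inequality, the last alternative has probability at most $1/n$.

In a normal episode, the steps that are not forward make up a fraction $o(1)$ of the length. So, as long as $k\le k_*$ and the episodes are normal, Gronwall's inequality gives
\begin{equation}\label{eq:track}
y_{\tau_k}/N=\gamma_x(S_k\mathcal L/N)+o(\mathcal L/N).
\end{equation}
Lemma \ref{lem:episode} therefore applies at $\tau_k$ for every $k<k_*$. With $\mu_k=\mu(y_{\tau_k}/N)\ge c$, it gives
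\begin{align*}
\E[S_{k+1}-S_k\mid\cF_{\tau_k}]&=\theta\,(\mu_k+o(1)),\\
\Pp(\text{episode $k+1$ is not normal}\mid\cF_{\tau_k})&=\theta\,(\bar q(S_k)\mu_k+o(1)).
\end{align*}
The increments of $S_k$ are $\lesssim\theta$, hence $o(1)$, and so $S_{k\wedge k_*}\le s_0+1$. The first identity now implies $\E k_*\le C/\theta$.

Put $M_k=e^{Q(S_k)}\one\{\text{the first $k$ episodes are normal}\}$. The two identities show that $\E[M_{k+1}-M_k\mid\cF_{\tau_k}]=o(\theta)$ for $k<k_*$. Therefore $\E M_{k_*}=1+o(1)$, which means that
\begin{equation}\label{eq:surv}
\Pp(S_{k_*}\ge s_0)\longrightarrow e^{-Q(s_0)} .
\end{equation}
By Lemma \ref{lem:episode} again, the probability of stopping at an episode that is neither normal nor a capture is at most $o(\theta)\,\E k_*=o(1)$.

If $\chi<0$, then $Q=0$. Choosing $s_0$ with $\gamma_x(s_0)\in B(x^*,\delta)$, we obtain (i) from \eqref{eq:track} and \eqref{eq:surv}.

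If $\chi\ge0$, apply \eqref{eq:surv} with each $s\le s_0$ in place of $s_0$. The probability of a capture with $S_{k_*}<s$ tends to $1-e^{-Q(s)}$. On that event $Y_n(x)$ is a sample point, and by \eqref{eq:track} it equals $\gamma_x(S_{k_*}\mathcal L/N)+o(\mathcal L/N)$. It remains to check that $Q(s_0)\to\infty$ as $s_0$ increases to the end of its range. This is clear if $\chi>0$. If $\chi=0$, then $q\ge c/|v|$ along $\gamma_x$, and $\int ds/|v(\gamma_x(s))|$ is the time the flow needs to reach $x^*$, which is infinite. This proves (ii) and (iii). \qed

\section{Consequences for clustering}\label{s:clust}

We return to the original units. In the \emph{exclude-self} algorithm of \cite{Pal}, the $i$th trajectory starts at $X_i$ and uses the other $n-1$ points. Let $\hat Y_i$ be its limit. Given $X_i=x$, it has the law of $Y_{n-1}(x)$.

\subsection{Recovery of the population clusters}

\begin{corollary}\label{cor}
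Let $1<p<d+1$. Suppose that almost every $x\in\Omega$ lies in the basin of a mode $x^*(x)$. Then
\[
\frac1n\,\#\{i:|\hat Y_i-x^*(X_i)|>\delta\}\longrightarrow0\quad\text{in probability, for every }\delta>0,
\]
if and only if $p(p-1)<d^2$. If $p(p-1)>d^2$, the empirical measure of the $\hat Y_i$ converges weakly in probability to $f(x)\,dx$.
\end{corollary}

\begin{proof}
The expected fraction is $\int\Pp(|Y_{n-1}(x)-x^*(x)|>\delta)f(x)\,dx$. For $p<p_c$ it tends to zero by Theorem \ref{thm:main}(i) and dominated convergence.

Let $p\ge p_c$. There are only countably many modes, so almost every $x$ has $x\ne x^*(x)$, and hence $v(x)\ne0$. By (ii) and (iii), the limit law of $Y_{n-1}(x)$ gives no mass to $x^*(x)$. The lower limit of the expected fraction therefore tends to $1$ as $\delta\downarrow0$. For $p>p_c$, part (iii) gives $\E\min(1,|\hat Y_1-X_1|)\to0$, which proves the last claim.
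\end{proof}

\begin{remark}[\textbf{The positive definite kernels}]
For the profiles $1/(1+t^\alpha)$ and $e^{-t^\alpha}$ with $0<\alpha<1/2$, we have $1<p<2<p_c(2)$. These kernels recover the population clusters in every dimension $d\ge2$. This includes the exponents $p=1.2$ and $p=1.99$ used in \cite{Pal}. For $d=1$ they do so if and only if
\[
p<\frac{1+\sqrt5}2,\qquad\text{that is,}\qquad\alpha>\frac{3-\sqrt5}4=0.1909\ldots
\]
Thus positive definiteness and convergence of the iteration do not by themselves ensure that any clustering takes place.
\end{remark}

\subsection{Gaussian mixtures at arbitrarily large bandwidth}
Finally we check that the population clusters do not collapse as $h\to\infty$.

\begin{theorem}\label{thm:gauss}
Let $1<p<p_c$. Fix distinct centres $c_1,\dots,c_k\in\R^d$ and positive weights $\pi_j$ with sum one. Let $f$ be the density of $\sum_j\pi_j\,\mathcal N(c_j,\varsigma^2\mathrm{Id})$, and let $j(i)$ be the component from which $X_i$ is drawn. For every $\varepsilon>0$ there is $\varsigma_0>0$ with the following property. For all $\varsigma<\varsigma_0$ and \textbf{all} $h\in[1,\infty]$ there are modes $x_j^*$ with $|x_j^*-c_j|\le\varepsilon\varsigma$ such that, for every $\delta>0$,
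\[
\Pp\Big(\#\{i:|\hat Y_i-x^*_{j(i)}|\le\delta\}\ge(1-\varepsilon)n\Big)\longrightarrow1 .
\]
\end{theorem}

\begin{proof}
Let $\phi$ be the standard Gaussian density. Let $v_0$, and $w_0$ if $p<d$, be the population fields for the density $\phi$ and $h=\infty$. As $\varsigma\to0$,
\[
\pi_j^{-1}\varsigma^{p-1}v(c_j+\varsigma y)\to v_0(y),\qquad\pi_j^{-1}\varsigma^{p}w(c_j+\varsigma y)\to w_0(y)
\]
in $C^1$ on compact sets, uniformly in $h\ge1$. Indeed, the derivatives can be put on $\phi$, the rescaled bandwidth $h/\varsigma$ tends to infinity, and the other components move to infinity. Their contribution vanishes because $p>1$.

The field $v_0$ is radial, and symmetrization gives
\[
y\cdot v_0(y)=-\phi(y)\int(u\cdot y)\sinh(u\cdot y)\,|u|^{-p}e^{-|u|^2/2}\,du\le-c\,\phi(y)|y|^2 .
\]
If $p<d$, pairing $x$ with $-x$ also shows that $\int(x\cdot y)|x-y|^{-p}\phi(x)\,dx\ge0$. In that case $y+v_0(y)/w_0(y)=b(|y|)\,y$ with $b$ continuous and $0\le b<1$. So in all cases the origin is a hyperbolic attracting fixed point of the limiting population dynamics, and it attracts every ball uniformly.

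Choose $R$ so that $\phi$ has mass greater than $1-\varepsilon/2$ in $B(0,R)$. The attracting fixed point, and the fact that it attracts $B(0,R)$, persist under small $C^1$ perturbations. For small $\varsigma$ there is therefore a nondegenerate mode $x_j^*$ within $\varepsilon\varsigma$ of $c_j$ whose basin contains $B(c_j,R\varsigma)$. By the law of large numbers, with probability tending to one, more than $(1-\varepsilon/2)n$ of the points satisfy $X_i\in B(c_{j(i)},R\varsigma)$. By Theorem \ref{thm:main}(i) and dominated convergence, the expected number of these with $|\hat Y_i-x^*_{j(i)}|>\delta$ is $o(n)$.
\end{proof}

\end{document}
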